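# One Cell Determines the Minimax Regret Constant in Globally Observable Finite Games with Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that is told a small cell of actions in advance can achieve regret that depends only on that cell. We show that, in the worst case over cells, this information affects only lower-order terms. Our setting is a fixed, globally observable finite game with full, bandit or partial feedback, a known horizon $T$, and pseudo-regret against adaptive adversaries. A cell is a set of Pareto-optimal actions that are optimal for a common outcome distribution. We prove that the minimax regret is $(c+o(1))T^\alpha$, where $\alpha=1/2$ for locally observable games and $\alpha=2/3$ otherwise. It exceeds the regret of the hardest supplied cell by $O(T^{\alpha-1/30})$, and the constant $c$ is determined by an explicit equation on one cell. For adaptive adversaries, this sharpens the classification of finite partial-monitoring games from orders of growth to exact asymptotics. We solve the cell equation for the $K$-armed bandit with losses in $[0,1]$. For each fixed $K$, its minimax pseudo-regret against adaptive adversaries is $(h_K/2+o(1))\sqrt T$, where $h_K$ is the largest zero of the $K$th probabilists' Hermite polynomial.

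## 1 Introduction

A combinatorial online problem may have exponentially many actions even though few of them can be optimal at once. Anonymous (2027) ask when regret can be governed by such a local set, or *cell*, of actions. They obtain regret of order $\sqrt{T\log V_{\max}}$ on an epoch of length $T$ when a cell with at most $V_{\max}$ vertices is supplied before play. They separate learning inside a cell from identifying it, and leave the cost of identification open.

Bounds that hold up to constant factors cannot measure this cost. For a fixed finite game, the order of the minimax regret is $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore & Szepesvári, 2019a;b). Any advantage of local over global geometry lies in the leading constant, and to our knowledge that constant was not known to exist in general. We ask: *Does minimax regret have a leading constant, and is it determined by a single cell?*

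We answer both parts affirmatively for every globally observable finite game, with pseudo-regret measured against adaptive adversaries. Our cells are the sets of Pareto-optimal actions that can be optimal together. For strictly submodular losses they are chains, so each lies in one Lovász simplex. There are three results.

1. **Locality (Theorem 4.1).** The minimax regret without cell information exceeds that of the hardest supplied cell by a polynomially smaller term.
2. **The constant (Theorem 5.3).** The minimax regret is $(c+o(1))T^\alpha$ with $\alpha\in\{1/2,2/3\}$. Each cell carries an explicit equation, and $c$ is the largest value taken by the least concave supersolutions of these equations.
3. **Bandits (Theorem 6.1).** For the $K$-armed bandit, $c$ is half the largest zero of the Hermite polynomial $\mathrm{He}_K$. It equals $1/2$ for two arms and $\sqrt3/2$ for three, and is asymptotic to $\sqrt K$.

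The proofs follow the learner's posterior belief about its comparator. An adversary that collects regret while revealing little must keep all plausible comparators nearly tied. This confines the belief to one cell, where the one-round problem has a scaling limit.

**Relation to earlier frameworks.** Information ratios determine regret exponents but not leading constants (Lattimore, 2022). Scaling limits are known for prediction with expert advice (Cover, 1965; Drenska & Kohn, 2020). For adversarial bandits, the best upper bound we know of has leading term $\sqrt{2KT}$ (Zimmert & Lattimore, 2019). Appendix E gives details and identifies the techniques we borrow.

## 2 Background

**Finite games.** A game has $N$ actions and $d$ outcomes. Let $\mathcal X$ be the simplex of outcome distributions. Action $j$ has a loss vector $\ell_j\in[0,1]^d$ and a column-stochastic signal matrix $S_j$ with finitely many rows. Under $x\in\mathcal X$, its expected loss is $\ell_j\cdot x$ and its signal has law $S_jx$. Full information is the case in which every $S_j$ is the identity.

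**Cells.** Define the gap and the optimality region of action $j$ by
$$\Delta_j(x)=\ell_j\cdot x-\min_{j'}\ell_{j'}\cdot x,\qquad C_j=\{x\in\mathcal X:\Delta_j(x)=0\}.$$
An action is *Pareto optimal* if $\dim C_j=d-1$. Let $\mathcal A$ contain one action for each Pareto-optimal loss vector. The regions $C_k$, $k\in\mathcal A$, cover $\mathcal X$.

A *cell* is a nonempty set $F\subseteq\mathcal A$ for which $C_F=\bigcap_{k\in F}C_k$ is nonempty. (The partial-monitoring literature uses this word for $C_j$.) Nonempty subsets of cells are cells. We write $V_{\max}$ for the largest size of a cell, $\mathcal P_F$ for the probability simplex on $F$, and $J_F=\{j:C_F\subseteq C_j\}$. Interiors are always relative interiors. For $q$ in the interior of $C_F$, we have $\Delta_j(q)=0$ exactly when $j\in J_F$.

**Observability.** Actions $a,b\in\mathcal A$ are *neighbors* if $\dim C_{\{a,b\}}=d-2$. The game is *globally observable* if, for all neighbors $a,b$, the vector $\ell_a-\ell_b$ lies in the span of the rows of $S_1,\dots,S_N$. It is *locally observable* if the matrices $S_j$ with $j\in J_{\{a,b\}}$ always suffice. A game in which each action reveals its own loss is locally observable. With deterministic signals, a game that is not globally observable has linear regret (Bartók et al., 2014).

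## 3 Problem Setup

**Online protocol and feedback.** In round $t$, the learner chooses an action $j_t$ and the adversary simultaneously chooses an outcome $i_t$. Both may randomize. The learner then observes a signal with law $S_{j_t}e_{i_t}$. The adversary observes all past actions, outcomes and signals. The game and the horizon $T$ are known.

**Comparators and regret.** For a learner $\sigma$, an action $k$ and a set of actions $F$, put
$$r_T(\sigma,k)=\sup_{\text{adversary}}\mathbb E\sum_{t=1}^T(\ell_{j_t,i_t}-\ell_{k,i_t}),\qquad R_T(F)=\min_\sigma\max_{k\in F}r_T(\sigma,k).$$
The minimax pseudo-regret is $R_T=R_T([N])$. It equals $R_T(\mathcal A)$, because some member of $\mathcal A$ is optimal for the expected empirical distribution of outcomes.

**Problem studied.** For a cell $F$, the quantity $R_T(F)$ is the *supplied-cell regret*: the learner knows $F$, may play any action, and is compared only with $F$. We compare $R_T$ with these quantities and determine their asymptotics.

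**Assumption 3.1.** The game is globally observable and $|\mathcal A|\ge2$. We set $\alpha=1/2$ if it is locally observable and $\alpha=2/3$ otherwise.

If $|\mathcal A|=1$, the regret is zero. Constants denoted by $C$ or hidden in asymptotic notation may depend on the game.

## 4 Cell-Local Upper Bounds Without an Oracle

### 4.1 The value of a supplied cell

**Theorem 4.1 (Locality).** *Under Assumption 3.1,*
$$0\le R_T-\max_{F\text{ a cell}}R_T(F)\le\begin{cases}CT^{9/20}&\text{if }\alpha=1/2,\\ CT^{12/19}&\text{if }\alpha=2/3.\end{cases}$$

Both bounds are $O(T^{\alpha-1/30})$. Appendix B gives the proof.

### 4.2 Lovász cells

A set function is *strictly submodular* if the submodular inequality is strict for every incomparable pair of sets.

**Corollary 4.2.** *Every finite full-information game satisfies*
$$R_T\le\sqrt{\tfrac12T\ln V_{\max}}+O(T^{9/20}).$$
*If the actions are the subsets of $[n]$ and the outcomes are finitely many strictly submodular functions with values in $[0,1]$, then $V_{\max}\le n+1$.*

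*Proof.* Exponential weights on $F$ gives $R_T(F)\le\sqrt{\frac12T\ln|F|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply Theorem 4.1. A mixture of strictly submodular functions is strictly submodular. If it had two incomparable minimizers, their union or their intersection would have a smaller value. Hence every cell is a chain. □

Strictness cannot be dropped, since a finite family of modular losses forces regret $\Omega(\sqrt{nT})$ (Hazan & Kale, 2012).

## 5 The Leading Constant and the Cell Equation

### 5.1 Local moves

Fix a cell $F$. We extend functions on $\mathcal P_F$ to $\mathbb R_+^F$ by homogeneity of degree one. Let $f$ be continuous and concave, and twice differentiable at an interior point $p$, meaning that it has a second-order Taylor expansion there. By Alexandrov's theorem this holds for almost every $p$. Put
$$B_f(p;w)=\nabla f(p)\cdot w-f(w),\qquad Q(v)=-v^\top\nabla^2f(p)\,v.$$
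Both are nonnegative, and $Q(v+tp)=Q(v)$ for all $t$.

**Definition 5.1 (Local move).** A local move consists of an interior point $q$ of $C_F$ and vectors $(\xi^k)_{k\in F}$ such that $q+\theta\xi^k\in\mathcal X$ for small $\theta>0$. A signal $s$ of action $j$ is *common* if $(S_jq)_s>0$, and *rare* otherwise. It is *silent* if $(S_j\xi^k)_s$ does not depend on $k$. Set $v_{j,s}=(p_k(S_j\xi^k)_s)_{k\in F}$ and
$$\gamma_j=\sum_{k\in F}p_k(\ell_j-\ell_k)\cdot\xi^k,\qquad D_j=\sum_{s\text{ common}}\frac{Q(v_{j,s})}{2(S_jq)_s},\qquad E_j=\sum_{s\text{ rare}}B_f(p;v_{j,s}).$$

The adversary perturbs the tie $q$ in direction $\xi^k$ when the comparator is $k$. Then $\gamma_j$ is the first-order regret of action $j$, while $D_j$ and $E_j$ price the information in its signals. Which signals are rare does not depend on $q$.

**Definition 5.2 (Cell equation).** A local move is *admissible* under the following conditions.

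- For $\alpha=1/2$: all rare signals of actions in $J_F$ are silent, and $E_j<\Delta_j(q)$ for $j\notin J_F$.
- For $\alpha=2/3$: all signals of actions in $J_F$ are silent, all rare signals are silent, and $D_j<\Delta_j(q)$ for $j\notin J_F$.

The cell equation is $\alpha f(p)=H_F(p,f)$, where
$$H_F(p,f)=\sup_{\text{admissible moves}}\ \min_{j\in J_F}(\gamma_j-D_j)\in[0,\infty].$$
A *supersolution* on $F$ is a continuous concave function $f\ge0$ on $\mathcal P_F$ such that, for each $G\subseteq F$ with $|G|\ge2$, its restriction satisfies $\alpha f(p)\ge H_G(p,f)$ for almost every $p\in\mathcal P_G$.

The definition gives a monotonicity property:
$$B_f(p;\cdot)\le B_\phi(p;\cdot)\quad\Longrightarrow\quad H_F(p,f)\ge H_F(p,\phi).\tag{1}$$

### 5.2 Matching upper and lower bounds

**Theorem 5.3 (Leading constant).** *Under Assumption 3.1, every cell $F$ has a least supersolution $\psi_F$, and $R_T(F)/T^\alpha$ converges to $c_F=\max\psi_F$. Moreover,*
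$$\lim_{T\to\infty}\frac{R_T}{T^\alpha}=c:=\max_{F\text{ a cell}}c_F\in(0,\infty).$$

*Proof.* By Lemma A.1, $R_T(F)$ is the maximum over $\mathcal P_F$ of a Bayesian value $V_T$. By Lemma C.3, $\liminf V_T/T^\alpha$ is a supersolution. By Lemma C.6, $\limsup V_T/T^\alpha$ lies below every supersolution. The two limits therefore agree and equal the least supersolution. The convergence is uniform by Lemma B.1, so the maxima converge. Theorem 4.1 gives the limit for $R_T$, and Lemma C.7 gives $c>0$. □

The next statement lets us evaluate the constant by exhibiting a smooth solution. It is proved in Appendix C.4.

**Proposition 5.4 (Classical solutions).** *Let $f$ be continuous and concave on $\mathcal P_F$ and vanish at its vertices. Suppose that, for each $G\subseteq F$ with $|G|\ge2$, it is $C^2$ and satisfies $\alpha f=H_G(\cdot,f)$ in the interior of $\mathcal P_G$. Then $f=\psi_F$.*

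## 6 Evaluation of the Constant

### 6.1 Multi-armed bandits

Let $h_K$ be the largest zero of $\mathrm{He}_K(x)=(-1)^Ke^{x^2/2}\frac{d^K}{dx^K}e^{-x^2/2}$. It increases with $K$, is at most $2\sqrt{K-1}$, and is asymptotic to $2\sqrt K$ (Szegő, 1975).

**Theorem 6.1 (Bandit constant).** *Fix $K\ge2$. In the $K$-armed bandit problem with losses in $[0,1]$, the minimax pseudo-regret against adaptive adversaries satisfies*
$$R_T=\Big(\frac{h_K}{2}+o(1)\Big)\sqrt T.$$

In dual variables the cell equation becomes $\partial_tW=\frac18\sum_j\partial_j^2W/\partial_jW$. Appendix D.1 shows that the largest root of a matching polynomial solves it. The upper bound also applies to the usual expected regret against oblivious adversaries.

**Corollary 6.2.** *Under Assumption 3.1, if each action reveals its own loss, then $\lim R_T/\sqrt T\le h_{V_{\max}}/2$. For bandit feedback on a fixed finite family of strictly submodular functions from $2^{[n]}$ to $[0,1]$, the limit is at most $\sqrt n$.*

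*Proof.* A learner that knows $F$ can run an optimal $|F|$-armed bandit strategy. Apply Theorems 5.3 and 6.1, and the bound $V_{\max}\le n+1$. □

### 6.2 Cells with two actions

In the *costly-observation game*, actions 1 and 2 have losses $(0,1)$ and $(1,0)$ and reveal nothing. Action 3 has loss $(1,1)$ and reveals the outcome.

**Proposition 6.3.** *(a) In the costly-observation game, $R_T\sim(9/(2\pi^2))^{1/3}\,T^{2/3}$.*

*(b) With full information, a cell $F=\{a,b\}$ has $c_F=\sigma_F/\sqrt{2\pi}$, where $\sigma_F^2=\max_{q\in C_F}\mathrm{Var}_{i\sim q}(\ell_{a,i}-\ell_{b,i})$.*

Appendix D.2 gives the proof. Part (b) recovers the two-expert constant of Cover (1965).

## 7 Conclusion

For globally observable finite games with adaptive adversaries, we showed that minimax pseudo-regret has a leading constant and that one cell determines it. Identifying the cell contributes only a lower-order term. For bandits the constant is half the largest Hermite zero. Two questions remain open: the exact order of the identification cost, and the constant against oblivious adversaries under partial feedback.

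# Appendix

Assumption 3.1 holds throughout. We put $\beta=(1-\alpha)/\alpha$. For $p\in\mathbb R_+^{\mathcal A}$, we write $|p|=\sum_kp_k$, and $p_F$ for $p$ with the coordinates outside $F$ set to zero.

## A Structural Foundations

### A.1 The Bayesian value

Define $V_T(p)=\min_\sigma\sum_kp_kr_T(\sigma,k)$, with $V_0=0$. A *move* is a family $x=(x^k)$ of outcome distributions, one for each comparator. For $p\in\mathcal P_{\mathcal A}$, put
$$\bar x=\sum_kp_kx^k,\qquad g_j(p,x)=\sum_kp_k(\ell_j-\ell_k)\cdot x^k,\qquad p^{j,s}=\big(p_k(S_jx^k)_s\big)_k.$$
The vectors $p^{j,s}$ are unnormalized posteriors, and $\sum_sp^{j,s}=p$.

**Lemma A.1.** *The function $V_T$ is nonnegative, continuous, concave and homogeneous. It is nondecreasing in $T$ and in each coordinate, and $V_T(e_k)=0$. For $F\subseteq\mathcal A$, we have $R_T(F)=\max_{\mathcal P_F}V_T$. Finally,*
$$V_{t+1}(p)=\max_x\min_j\Big[g_j(p,x)+\sum_sV_t(p^{j,s})\Big].\tag{2}$$

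*Proof.* An outcome drawn from a distribution in $C_k$ gives nonnegative expected regret against $k$. This proves nonnegativity and monotonicity in $T$. Always playing $k$ gives $V_T(e_k)=0$.

Let $\mathcal R_t$ be the set of vectors in $[0,t]^{\mathcal A}$ that dominate $r_t(\sigma,\cdot)$ for some $\sigma$. By Kuhn's theorem, learners can be identified with mixtures of finitely many deterministic strategies. Hence $\mathcal R_t$ is compact and convex, and $V_t(p)=\min_{\rho\in\mathcal R_t}p\cdot\rho$. This gives the remaining properties of $V_t$. The minimax theorem gives the formula for $R_T(F)$.

A learner for $t+1$ rounds consists of a first distribution $y$ and a continuation for each pair $(j,s)$. The adversary observes this pair, so
$$V_{t+1}(p)=\min_{y,\ \rho_{j,s}\in\mathcal R_t}\ \max_x\ \sum_jy_j\Big[g_j(p,x)+\sum_sp^{j,s}\cdot\rho_{j,s}\Big].$$
The expression is affine in $x$ and linear in $(y_j,y_j\rho_{j,s})$, which ranges over a compact convex set. Exchanging the minimum and maximum gives (2). □

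For a concave homogeneous $f$, define
$$I_j(f)=f(p)-\sum_sf(p^{j,s})\ge0.$$
This quantity is linear in $f$ and vanishes when $f$ is linear. If $f$ is differentiable at $p$, it equals $\sum_sB_f(p;p^{j,s})$.

**Induction principle.** Let $U_0\ge0,U_1,\dots,U_T$ be homogeneous. Suppose that for each $t<T$ and $p\in\mathcal P_{\mathcal A}$, either $V_{t+1}(p)\le U_{t+1}(p)$, or every move at $p$ admits an action $j$ with
$$g_j+\sum_sU_t(p^{j,s})\le U_{t+1}(p).\tag{3}$$
Then (2) gives $V_t\le U_t$ for all $t\le T$.

### A.2 Observing loss differences

**Lemma A.2.** *For $k,k'\in\mathcal A$, the vector $\ell_k-\ell_{k'}$ lies in the span of the rows of $S_1,\dots,S_N$. If the game is locally observable, then for every $x\in\mathcal X$ the matrices $S_j$ with $\Delta_j(x)\le\max\{\Delta_k(x),\Delta_{k'}(x)\}$ suffice.*

*Proof.* First let $x$ be interior to $C_a$ for some $a\in\mathcal A$. Choose $y$ interior to $C_k$ so that the segment $[x,y]$ avoids all intersections of regions that have dimension at most $d-3$. Consecutive regions along the segment then belong to neighbors, and $\ell_a-\ell_k$ is the sum of their loss differences.

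Suppose $j\in J_{\{b,b'\}}$ for one of these neighboring pairs. Then $j$ is optimal at a point $w$ strictly between $x$ and $y$, so $(\ell_j-\ell_k)\cdot w\le0\le(\ell_j-\ell_k)\cdot y$. It follows that $\Delta_j(x)\le\Delta_k(x)$. Repeat the argument for $k'$ and subtract.

For general $x$, approximate it by points of the first kind. Pass to a subsequence on which the set of permitted indices $j$ is constant, and use continuity of the gaps. □

### A.3 Quiet moves

Let $\Xi(p)=\sum_k\sqrt{p_k|p|}$. It is concave and homogeneous. On the simplex it is at most $\sqrt N$, and $\Xi+\frac18\|\cdot\|_2^2$ is concave. For $|p|=1$, direct calculation and Cauchy–Schwarz give
$$I_j(\Xi)=\frac12\sum_{k,s}\sqrt{p_k}\Big(\sqrt{(S_jx^k)_s}-\sqrt{(S_j\bar x)_s}\Big)^2\ge\frac18\sum_k\sqrt{p_k}\,\|S_j(x^k-\bar x)\|_1^2.\tag{4}$$
For $\lambda>0$, call a move *$\lambda$-quiet* if $\lambda I_j(\Xi)\le g_j$ for every $j$.

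**Lemma A.3.** *A $\lambda$-quiet move satisfies, for all $k,k'\in\mathcal A$,*
$$\min_jg_j+\sum_kp_k\Delta_k(\bar x)\le C\lambda^{-\beta},\tag{5}$$
$$p_kp_{k'}\big|(\ell_{k'}-\ell_k)\cdot(x^k-\bar x)\big|\le Cp_k^{1/4}\lambda^{-\beta}.\tag{6}$$

*Proof.* Put $g=\min_jg_j\ge0$, so that $g_j=g+\Delta_j(\bar x)$. The left side of (5) is
$$\Gamma=\sum_kp_kg_k=\sum_{k,k'}p_kp_{k'}(\ell_{k'}-\ell_k)\cdot(x^k-\bar x).$$
By (4), $\|S_j(x^k-\bar x)\|_1\le p_k^{-1/4}\sqrt{8g_j/\lambda}$ whenever $p_k>0$.

If $\alpha=2/3$, the bound $g_j\le1$ and Lemma A.2 give (6). Summing gives (5).

If $\alpha=1/2$, Lemma A.2 at $\bar x$ uses only actions with $g_j\le\max\{g_k,g_{k'}\}$. The left side of (6) is therefore at most
$$Cp_k^{3/4}p_{k'}\sqrt{(g_k+g_{k'})/\lambda}\le Cp_k^{1/4}\sqrt{2\Gamma/\lambda}.$$
Summing gives $\Gamma\le C\sqrt{\Gamma/\lambda}$. Hence $\Gamma\le C/\lambda$, and both claims follow. □

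A move that is not quiet has an action with $g_j<\lambda I_j(\Xi)$. A quiet move has one with $g_j\le C\lambda^{-\beta}$. Thus $U_t=\lambda\Xi+C\lambda^{-\beta}t|p|$ satisfies (3). Taking $\lambda=T^\alpha$ gives
$$V_T(p)\le C_0T^\alpha|p|.\tag{7}$$

## B Proofs: Locality

### B.1 Removing unlikely comparators

**Lemma B.1.** *Let $\varnothing\ne F\subseteq\mathcal A$ and $0<\rho\le1$. If $p\in\mathcal P_{\mathcal A}$ and $|p_{F^c}|\le\rho$, then*
$$V_T(p)\le V_T(p_F)+C\rho^{1/9}T^\alpha.$$
*Consequently, the functions $V_T/T^\alpha$ are equicontinuous on $\mathcal P_{\mathcal A}$.*

*Proof.* Fix $\tau\in(0,1/2]$ and $\lambda>0$. We apply the induction principle to
$$U_t(p)=(1+2\tau)V_t(p_F)+\lambda\Xi(p)+C_1\tau^{1/4}\lambda^{-\beta}t|p|+C_0T^\alpha|p_{F^c}|/\tau,$$
where $C_1$ is fixed below. Let $|p|=1$ and $m=|p_{F^c}|$. If $m\ge\tau$, then $V_{t+1}(p)\le U_{t+1}(p)$ by (7). Assume $m<\tau$. For a move that is not $\lambda$-quiet, (3) holds because $U_t-\lambda\Xi$ is concave and $U_t\le U_{t+1}$.

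Now let $x$ be quiet. We fold the comparators outside $F$ into $F$ by setting
$$\hat p=\frac{p_F}{1-m},\qquad y=\sum_{k\notin F}p_kx^k,\qquad\hat x^k=(1-m)x^k+y\quad(k\in F).$$
The mean outcome distribution is unchanged. For every $j$,
$$g_j(p,x)-g_j(\hat p,\hat x)=\sum_{k\notin F,\ k'\in F}p_k\hat p_{k'}(\ell_{k'}-\ell_k)\cdot x^k\le C_1\tau^{1/4}\lambda^{-\beta}.\tag{8}$$
To obtain the inequality, write $x^k=\bar x+(x^k-\bar x)$ and use $(\ell_{k'}-\ell_k)\cdot\bar x\le\Delta_{k'}(\bar x)$. Then apply (5), (6) and $\hat p\le2p$.

The new posteriors are $\hat p^{j,s}=p_F^{j,s}+(S_jy)_s\hat p$. Put $\kappa=V_{t+1}(\hat p)-V_t(\hat p)\ge0$. By (2) at $\hat p$ and superadditivity of $V_t$, some action $j$ satisfies
$$g_j(\hat p,\hat x)+\sum_sV_t(p_F^{j,s})\le V_{t+1}(\hat p)-mV_t(\hat p)=V_{t+1}(p_F)+m\kappa.$$
Since $2\tau(1-m)\ge m$, we also have
$$2\tau\sum_sV_t(p_F^{j,s})\le2\tau V_t(p_F)\le2\tau V_{t+1}(p_F)-m\kappa.$$
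Adding these two inequalities to (8), and using concavity of the other terms of $U_t$, gives (3).

Hence $V_T\le U_T$. With $\lambda=(\tau^{1/4}T)^\alpha$, this yields
$$V_T(p)-V_T(p_F)\le CT^\alpha(\tau+\tau^{\alpha/4}+\rho/\tau).$$
Choose $\tau=\rho^{8/9}/2$.

For equicontinuity, let $\|p-p'\|_\infty\le\delta$ with $\delta$ small, and take $F=\{k:p_k\ge\sqrt\delta\}$. Then $p'\ge(1-\sqrt\delta)p_F$. Monotonicity, (7) and the first claim give $V_T(p')\ge V_T(p)-C\delta^{1/18}T^\alpha$. □

### B.2 Proof of Theorem 4.1

The lower bound is immediate. For the upper bound, we may assume that $\mathcal A$ is not a cell. By compactness, there is $\mu>0$ such that $\max_{k\in F}\Delta_k(x)\ge\mu$ for every $x$ and every nonempty $F\subseteq\mathcal A$ that is not a cell.

Fix $\rho<1/N$. Choose $\lambda=C'\rho^{-1/\beta}$, with $C'$ so large that the right side of (5) is less than $\mu\rho$. For all $t$, let
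$$U_t(p)=\lambda\Xi(p)+\Big(\max_{F\text{ a cell}}R_T(F)+C(N\rho)^{1/9}T^\alpha\Big)|p|.$$
Given $p\in\mathcal P_{\mathcal A}$, let $F=\{k:p_k\ge\rho\}$. If $F$ is a cell, Lemma B.1 gives $V_{t+1}(p)\le V_T(p)\le U_{t+1}(p)$. Otherwise $\sum_kp_k\Delta_k(\bar x)\ge\mu\rho$ for every move. No move is then $\lambda$-quiet, so (3) holds.

The induction principle gives
$$R_T-\max_{F\text{ a cell}}R_T(F)\le C(\rho^{-1/\beta}+\rho^{1/9}T^\alpha).$$
For large $T$, take $\rho=T^{-9/20}$ if $\alpha=1/2$, and $\rho=T^{-6/19}$ if $\alpha=2/3$. □

## C Proofs: The Leading Constant

Fix a cell $F$ with $|F|\ge2$, and write $\theta=T^{\alpha-1}$. Thus $T^\alpha=\theta^{-1}$ if $\alpha=1/2$, and $T^\alpha=\theta^{-2}$ if $\alpha=2/3$. Put
$$\underline\psi=\liminf_TV_T/T^\alpha,\qquad\overline\psi=\limsup_TV_T/T^\alpha.$$
Both functions are finite and continuous by (7) and Lemma B.1. The function $\underline\psi$ is concave.

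### C.1 Contact points

**Lemma C.1.** *Let $\mathcal B\subseteq\mathcal P_F$ be compact and let $\Phi$ be continuous. Suppose $\underline\psi\ge\Phi$ on $\mathcal B$, with equality exactly at $p$. Along a subsequence there are $p_T\to p$ and $a_T\to0$ such that $V_T\ge T^\alpha(\Phi+a_T)$ on $\mathcal B$ and*
$$V_{T+1}(p_T)=T^\alpha(\Phi(p_T)+a_T)+\theta\big(\alpha\Phi(p)+o(1)\big).\tag{9}$$
*The same holds for $\overline\psi$ with both inequalities reversed.*

*Proof.* Let $m_T=\min_{\mathcal B}(V_T/T^\alpha-\Phi)$. By equicontinuity, $\liminf m_T=0$.

For every $\delta>0$, infinitely many $T$ satisfy both $m_{T+1}\le\delta$ and $m_{T+1}-m_T\le\delta/T$. Otherwise, for $T\ge T_0$, the first inequality would imply $m_T<m_{T+1}-\delta/T$. Iterating backward from arbitrarily large $T$ would then give $m_{T_0}=-\infty$.

Thus $m_{T+1}\to0$ and $(m_{T+1}-m_T)_+=o(1/T)$ along a subsequence. Let $p_T$ attain $m_{T+1}$, and let $a_T=\min\{m_T,m_{T+1}\}$. Equicontinuity and uniqueness of the contact point give $p_T\to p$. Expanding $(T+1)^\alpha$ gives (9). The other case is symmetric. □

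The next lemma is a global form of Jensen's lemma (Crandall et al., 1992, Lemma A.3).

**Lemma C.2.** *Let $\Psi$ be continuous on $\mathcal P_F$ and locally semiconvex in the interior, and suppose all its maximizers are interior. For any null set $Z$, there are arbitrarily small vectors $b$ such that $y\mapsto\Psi(y)+b\cdot y$ has an interior global maximizer outside $Z$.*

*Proof.* For small $b$ tangent to $\mathcal P_F$, all maximizers lie in a fixed compact convex subset of the interior. Let $y_1,y_2$ be maximizers for $b_1,b_2$. For $y$ in a fixed neighborhood of that subset, semiconvexity gives
$$\Psi(y)\ge\Psi(y_1)-b_1\cdot(y-y_1)-C\|y-y_1\|^2.$$
Combining this with the two maximality properties yields $(b_2-b_1)\cdot(y-y_2)\le C\|y-y_1\|^2$.

Take $y-y_2$ parallel to $b_2-b_1$, with length a small multiple of $\|y_1-y_2\|$. If $y_1=y_2$, let the length tend to zero instead. We obtain $\|b_1-b_2\|\le C'\|y_1-y_2\|$. The vectors $b$ with a maximizer in $Z$ therefore form a null set. □

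### C.2 The lower limit

**Lemma C.3.** *If the restriction $f$ of $\underline\psi$ to $\mathcal P_F$ is twice differentiable at an interior point $p$, then $\alpha f(p)\ge H_F(p,f)$. Hence $\underline\psi$ is a supersolution on every cell.*

*Proof.* Fix an admissible move $(q,\xi)$ and a small $\eta>0$. Let $\Phi$ be the second-order Taylor polynomial of $f$ at $p$ on $\mathcal P_F$, minus $\eta\|\cdot-p\|_2^2$. Apply Lemma C.1 on a small ball around $p$.

At $p_T$, use the move $x^k=q+\theta\xi^k$. Then
$$g_j=\Delta_j(q)+\theta(\gamma_j+o(1)),\qquad p_T^{j,s}=(S_jq)_s\,p_T+\theta(v_{j,s}+o(1)).$$
Define
$$e_{j,s}=\nabla\Phi(p_T)\cdot p_T^{j,s}+a_T|p_T^{j,s}|-T^{-\alpha}V_T(p_T^{j,s}).$$
Equations (2) and (9), together with Euler's identity, give
$$\theta(\alpha f(p)+o(1))\ge\min_j\Big[g_j-T^\alpha\sum_se_{j,s}\Big].\tag{10}$$
We bound $e_{j,s}$ according to the type of signal.

- For a silent signal, $p_T^{j,s}$ is a multiple of $p_T$, so $e_{j,s}\le0$.
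- For a common signal, the normalized posterior lies in the ball. Hence
$$e_{j,s}\le B_\Phi(p_T;p_T^{j,s})=\theta^2\Big(\frac{Q(v_{j,s})}{2(S_jq)_s}+O(\eta)+o(1)\Big).$$
- For a rare signal, homogeneity and equicontinuity give $e_{j,s}\le\theta(B_f(p;v_{j,s})+o(1))$.

For $j\notin J_F$, the bracket in (10) is at least $\Delta_j(q)-E_j-o(1)$ if $\alpha=1/2$. It is at least $\Delta_j(q)-D_j-O(\eta)-o(1)$ if $\alpha=2/3$. By admissibility it stays above a positive constant when $\eta$ is small.

For $j\in J_F$, the bracket is at least $\theta(\gamma_j-D_j-O(\eta)-o(1))$ in both cases. Divide by $\theta$, let $T\to\infty$, and then let $\eta\to0$. □

### C.3 The upper limit

We first show that profitable discrete moves yield admissible local moves.

**Lemma C.4.** *Let $\phi$ be continuous and concave on $\mathcal P_F$ and $C^2$ near an interior point $p$. Let $\eta,\nu>0$. Suppose that along a subsequence there are points $p_T\to p$ in $\mathcal P_F$ and moves $x_T$ with*
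$$g_j-T^\alpha I_j(\phi+\eta\Xi)\ge\theta(\nu-o(1))\qquad\text{for all }j.\tag{11}$$
*Then $H_F(p,\phi)\ge\nu$.*

*Proof.* **Size of the moves.** The moves are $\eta T^\alpha$-quiet for large $T$. By (5), both $\min_jg_j$ and $\max_{k\in F}\Delta_k(\bar x_T)$ are $O(\theta)$. The error bound of Hoffman (1952) gives $\mathrm{dist}(x,C_F)\le C\max_{k\in F}\Delta_k(x)$ for $x\in\mathcal X$. So there are $q_T\in C_F$ with $\bar x_T-q_T=O(\theta)$. In particular, $g_j=O(\theta)$ for $j\in J_F$.

Let $J^*=J_F$ if $\alpha=1/2$, and $J^*=[N]$ if $\alpha=2/3$. Quietness gives
$$I_j(\Xi)=O(\theta^2)\ \text{ for }j\in J^*,\qquad I_j(\Xi)=O(\theta^3)\ \text{ for }j\in J_F\text{ when }\alpha=2/3.\tag{12}$$

**Extracting a limit.** Put $\xi_T^k=(x_T^k-q_T)/\theta$. The mean $\bar\xi_T=\sum_kp_{T,k}\xi_T^k$ is bounded, although the individual vectors need not be.

Call an outcome $i$ *absent* if $q_i=0$ throughout $C_F$. The absent coordinates of $\xi_T^k$ are nonnegative and have bounded weighted mean, so they are bounded. Let $Y$ be spanned by the vectors $e_i$ for absent $i$ and by the rows of $S_j$ for $j\in J^*$. Let $\Pi$ be the orthogonal projection onto $Y$. By (4) and (12), the vectors
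$$\tilde\xi_T^k=\bar\xi_T+\Pi(\xi_T^k-\bar\xi_T)$$
are bounded. They have the same mean as the $\xi_T^k$, and the same inner products with vectors in $Y$.

The space $Y$ contains $\mathbf 1$. It contains the row of every rare signal, since such a row is supported on absent outcomes. It also contains $\ell_k-\ell_{k'}$ for $k,k'\in F$, by Lemma A.2 at an interior point of $C_F$. For any $k_0\in F$,
$$\sum_kp_{T,k}(\ell_j-\ell_k)\cdot\xi_T^k=(\ell_j-\ell_{k_0})\cdot\bar\xi_T+\sum_kp_{T,k}(\ell_{k_0}-\ell_k)\cdot\xi_T^k.$$
This sum is therefore unchanged when $\xi_T$ is replaced by $\tilde\xi_T$.

Pass to a subsequence with $q_T\to q_0$ and $\tilde\xi_T\to\xi$. Each $\xi^k$ sums to zero and is nonnegative on absent outcomes, so $\xi$ defines a local move at every interior point of $C_F$. With $\gamma_j$, $v_{j,s}$ and $E_j$ computed from $\xi$ and $\phi$, we have $g_j=\Delta_j(q_T)+\theta(\gamma_j+o(1))$.

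**Silence.** Let $j\in J^*$ and $(S_jq_0)_s=0$. Both $(S_j\bar x_T)_s$ and $(S_jx_T^k)_s$ tend to zero. Their square roots differ by $O(\theta)$, by (4) and (12). Their difference is thus $o(\theta)$, so $s$ is silent for $\xi$. This covers all rare signals of actions in $J^*$. When $\alpha=2/3$, the second bound in (12) also makes every signal of an action in $J_F$ silent.

**Information costs.** Each term of $I_j(\phi)=\sum_sB_\phi(p_T;p_T^{j,s})$ is nonnegative. Keeping only the rare signals gives $I_j(\phi)\ge\theta(E_j-o(1))$. For $j\in J^*$, Taylor expansion gives
$$I_j(\phi)\ge\theta^2(D_j^0-o(1)),\qquad D_j^0=\sum_{s:\,(S_jq_0)_s>0}\frac{Q(v_{j,s})}{2(S_jq_0)_s}.$$
Now (11) yields $\gamma_j-D_j^0\ge\nu$ for $j\in J_F$, where $D_j^0=0$ if $\alpha=2/3$. For $j\notin J_F$, it yields $E_j\le\Delta_j(q_0)$ if $\alpha=1/2$, and $D_j^0\le\Delta_j(q_0)$ if $\alpha=2/3$.

**Moving to the interior.** Take $q^\circ$ interior to $C_F$ and $\zeta\in(0,1)$. Consider the local move with base point $q=(1-\zeta)q_0+\zeta q^\circ$ and directions $(1-\zeta)\xi^k$.

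The quantities $\gamma_j$ and $E_j$ are multiplied by $1-\zeta$. For $j\in J^*$ we have $D_j\le(1-\zeta)D_j^0$, because the signals omitted from $D_j^0$ are silent. For $j\notin J_F$ we have $\Delta_j(q)>(1-\zeta)\Delta_j(q_0)$, because $\Delta_j$ is affine on $C_F$. The move is therefore admissible and has value at least $(1-\zeta)\nu$. Let $\zeta\to0$. □

**Lemma C.5 (Smoothing).** *Let $f$ be continuous and concave on $\mathcal P_F$ and twice differentiable at an interior point $p$. Let $\eta>0$. There is a continuous concave $\phi\ge f+\eta\Xi$, with equality exactly at $p$, that is $C^2$ near $p$ and satisfies $B_\phi(p;\cdot)\ge B_f(p;\cdot)$.*

*Proof.* Put $f_1=f+\eta\Xi$. On the tangent space of $\mathcal P_F$, choose a quadratic form $A$ strictly between $-\nabla^2f(p)$ and $-\nabla^2f_1(p)$. Write $u(w)=\sqrt{A(w-p)}$.

For small $r$, we have $B_{f_1}(p;w)>u^2/2$ when $0<u\le2r$. Convexity along rays then gives $B_{f_1}(p;w)>ru$ when $u\ge2r$. Let $\chi(u)=u^2/2$ for $u\le r$ and $\chi(u)=ru-r^2/2$ otherwise. Set
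$$\phi(w)=\nabla f_1(p)\cdot w-\max\{B_f(p;w),\chi(u(w))\}.$$
The maximum is convex and equals $u^2/2$ near $p$. It is strictly below $B_{f_1}(p;w)$ for $w\ne p$. All the claims follow. □

**Lemma C.6 (Comparison).** *Every supersolution $f$ on a cell $F$ satisfies $\overline\psi\le f$ on $\mathcal P_F$.*

*Proof.* We use induction on $|F|$. The claim holds for singletons because $V_T(e_k)=0$. Assume that it holds on the boundary of $\mathcal P_F$ but fails inside. Fix $\eta>0$ so that
$$2M:=\max(\overline\psi-f-4\eta\Xi)>0.$$
All maximizers are interior.

**Doubling the variables.** For small $\delta>0$ and a small vector $b$, maximize over $(p,p')\in\mathcal P_F^2$ the function
$$\overline\psi(p)-2\eta\Xi(p)-\frac{(f+2\eta\Xi)(p')}{1-\delta}-\frac{\eta\|p-p'\|_2^2}{8\delta^2}+b\cdot p'.\tag{13}$$
As $\delta,b\to0$, the maximum is at least $2M-o(1)$, and boundedness forces $p-p'\to0$. Continuity then shows that the quadratic penalty tends to zero, and that the limit points maximize $\overline\psi-f-4\eta\Xi$.

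Consequently, for small $\delta$ and $b$, both points lie in a fixed compact subset of the interior, and
$$\overline\psi(p)\ge f(p')+M,\qquad r:=p+(p'-p)/\delta\in\mathcal P_F.\tag{14}$$
After maximizing over $p$, the function (13) is semiconvex in $p'$. By Lemma C.2 we can choose $b$ and the maximizer so that $f$ is twice differentiable at $p'$ and $\alpha f(p')\ge H_F(p',f)$.

**A test function.** Let $\phi$ be given by Lemma C.5 at $p'$. The linear map $h(w)=(1-\delta)w+\delta|w|r$ sends $\mathcal P_F$ into itself and sends $p$ to $p'$. Evaluating (13) at $(w,h(w))$ gives
$$\overline\psi\le\Phi:=\frac{(\phi+\eta\Xi)\circ h}{1-\delta}+\eta\Xi+\omega,$$
with equality exactly at $p$. Here $\omega(w)$ is $\eta\Xi(w)+\frac\eta8\|w-r\|_2^2$ plus an affine function, so $\omega$ is concave.

By Lemma C.1 and (2), there are $p_T\to p$ and moves $x_T$ such that
$$g_j-T^\alpha I_j(\Phi)\ge\theta(\alpha\overline\psi(p)-o(1))>0\qquad\text{for all }j.$$
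These moves are $\eta T^\alpha$-quiet. By (5), $\Delta_k(\bar x_T)\le C_2\theta$ for $k\in F$, where $C_2$ does not depend on $\delta$.

**Transporting the moves.** At $p_T'=h(p_T)$, define a move $x_T'$ by
$$p'_{T,k}\,x_T'^{\,k}=(1-\delta)p_{T,k}x_T^k+\delta r_k\bar x_T.$$
Its posteriors are $h(p_T^{j,s})$, and its regrets satisfy $g_j'\ge(1-\delta)g_j-C_2\delta\theta$. It therefore satisfies (11) with $\nu=(1-\delta)\alpha\overline\psi(p)-C_2\delta$, which is positive for small $\delta$. Lemma C.4 and (1) give
$$(1-\delta)\alpha\overline\psi(p)-C_2\delta\le H_F(p',\phi)\le H_F(p',f)\le\alpha f(p').$$
For small $\delta$, this contradicts (14). □

### C.4 Positivity and classical solutions

**Lemma C.7.** *On some cell, the zero function is not a supersolution.*

*Proof.* Choose neighbors $a,b$, and let $F=\{a,b\}$. If $\alpha=2/3$, choose them to violate local observability. There is a vector $v$ with $\mathbf 1\cdot v=0$ and $(\ell_a-\ell_b)\cdot v=1$. When $\alpha=2/3$, we may also require $S_jv=0$ for all $j\in J_F$.

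The function $x\mapsto(\ell_a-\ell_b)\cdot x$ takes both signs on $\mathcal X$, and $C_F$ has full dimension in its zero set. Interior points of $C_F$ therefore have full support, and every rare signal has a zero row. For $f=0$, the directions $\xi^a=-v/p_a$ and $\xi^b=v/p_b$ are admissible and give $\gamma_j=1$ for all $j$. Thus $H_F(p,0)\ge1$. □

**Proof of Proposition 5.4.** The function $f$ is a supersolution, so $\psi:=\psi_F\le f$. By induction on $|F|$, equality holds on the boundary.

Suppose that $f-\psi$ has a positive maximum. This function is locally semiconvex in the interior. By Lemma C.2, a small linear perturbation of it has an interior global maximizer $p$ at which $\psi$ is twice differentiable and $f(p)>\psi(p)$. Global maximality gives $B_\psi(p;\cdot)\le B_f(p;\cdot)$. By Lemma C.3 and (1),
$$\alpha\psi(p)\ge H_F(p,\psi)\ge H_F(p,f)=\alpha f(p),$$
which is a contradiction. □

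## D Proofs: Closed Forms

### D.1 Proof of Theorem 6.1

It suffices to treat outcomes in $\{0,1\}^K$. Indeed, the learner can replace an observed loss in $[0,1]$ by a Bernoulli variable with that mean. Each real loss vector then acts as a distribution on $\{0,1\}^K$. The binary game is locally observable, and every nonempty $F\subseteq[K]$ is a cell.

**The cell equation.** Interior points of $C_F$ have full support, so no signal is rare and every local move is admissible. Also $J_F=F$. Under $q$, the arms in $F$ have a common mean $m\in(0,1)$, and $m=1/2$ is attainable.

Put $u_j=(p_k\,\ell_j\cdot\xi^k)_{k\in F}$. These vectors can be chosen freely, because $\mathbf 1,\ell_1,\dots,\ell_K$ are linearly independent. Write $u_j=b_jp-w_j$ with $\mathbf 1\cdot w_j=0$. Then
$$\gamma_j=b_j-\sum_kp_kb_k+\sum_kw_{k,k},\qquad D_j=\frac{Q(w_j)}{2m(1-m)}.$$
The best choice is $m=1/2$. The $p$-weighted average of $\gamma_j-D_j$ does not depend on $b$, and $b$ can be chosen to make these numbers equal. Hence
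$$H_F(p,f)=\sum_{j\in F}\ \sup_{\mathbf 1\cdot w=0}\big[e_j\cdot w-2p_jQ(w)\big].\tag{15}$$

**The matching polynomial.** For $t>0$, let
$$P_F(t,y)=\sum_{\mathcal M}(-t/4)^{|\mathcal M|}\prod_{k\text{ unmatched}}y_k,$$
where $\mathcal M$ ranges over the matchings of the complete graph on $F$, and $P_\varnothing=1$. Write $\partial=\sum_k\partial_{y_k}$. Directly from the definition,
$$P_F=y_kP_{F\setminus k}-\frac t4\sum_{j\in F\setminus k}P_{F\setminus\{j,k\}},\qquad\partial_{y_k}P_F=P_{F\setminus k},\qquad\partial_tP_F=-\tfrac18\partial^2P_F.\tag{16}$$

Let $W_F(t,z)$ be the largest real root of the monic polynomial $w\mapsto P_F(t,w\mathbf 1-z)$. For a singleton it is $z_k$. By induction on $|F|$, it exists and exceeds $W_{F\setminus k}$ for each $k$. Indeed, the first identity in (16) makes $P_F$ negative at $w=W_{F\setminus k}$.

It follows that $W_F\ge\max_kz_k$, and that $P_G>0$ at $w=W_F$ for every $G\subsetneq F$. In particular $\partial P_F>0$ there, so $W_F$ is smooth.

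**The differential identity.** Write $P=P_F$, $P_j=P_{F\setminus j}$ and $W=W_F$. Subscripts $j$ on $W$ now denote derivatives in $z_j$. Implicit differentiation gives $W_j=P_j/\partial P>0$.

On functions of $y=W\mathbf 1-z$, differentiation in $z_j$ acts as $W_j\partial-\partial_{y_j}$. Since $P_j$ does not involve $y_j$,
$$\frac{W_{jj}}{W_j}=\frac{W_j\,\partial P_j}{P_j}-\frac{W_j\,\partial^2P-\partial P_j}{\partial P}=\frac{2\,\partial P_j-W_j\,\partial^2P}{\partial P}.$$
Sum over $j$, using $\sum_jW_j=1$ and $\sum_j\partial P_j=\partial^2P$. By (16),
$$\sum_j\frac{W_{jj}}{8W_j}=\frac{\partial^2P}{8\,\partial P}=-\frac{\partial_tP}{\partial P}=\partial_tW.\tag{17}$$

**Convexity.** Set $t=1$ and write $W(z)=W(1,z)$. We use the path tree of Godsil (1981). Its vertices are the sequences of distinct elements of $F$ that start at a fixed element. Each sequence is adjacent to its one-step extensions.

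Let $M(z)$ be the symmetric matrix with entry $1/2$ on each edge, and with diagonal entry $z_k$ at each sequence ending in $k$. For a sequence $v$ of length $|v|$, put $u_v=2^{-|v|}P_{F\setminus v}>0$, evaluated at $w=W(z)$. The first identity in (16), together with $P_F=0$ at the root of the tree, says that $M(z)u=W(z)u$. By the Perron–Frobenius theorem, $W(z)$ is the simple largest eigenvalue of $M(z)$.

Normalize $u$, and let $(\lambda_m,u^{(m)})$ be the other orthonormal eigenpairs. A direction $\dot z$ gives a diagonal perturbation $\dot M$, and
$$\dot z^\top\nabla^2W\,\dot z=2\sum_m\frac{(u^{(m)}\cdot\dot Mu)^2}{W-\lambda_m}.$$
This vanishes only if $\dot Mu$ is parallel to $u$, which forces $\dot z$ to be constant. So $\nabla^2W$ is positive definite on $\mathbf 1^\perp$.

**The solution.** For $p\in\mathcal P_F$, define
$$f_F(p)=\inf_z\,[W_F(z)-p\cdot z].$$
This function is finite, concave and upper semicontinuous, and hence continuous on the simplex (Rockafellar, 1970, Theorem 10.2).

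As $z_k\to-\infty$, $W_F$ decreases to a limit that is at least $W_{F\setminus k}$. Dividing the first identity in (16) by $y_k$ shows that the limit is a root of $P_{F\setminus k}$, so it equals $W_{F\setminus k}$. Thus $f_F$ restricts to $f_{F\setminus k}$ on the face $p_k=0$. In particular, it vanishes at the vertices.

For interior $p$ the infimum is attained, since $W\ge\max_kz_k$ and $W(z+a\mathbf 1)=W(z)+a$. The minimizer satisfies $\nabla W(z)=p$. By the inverse function theorem $f_F$ is smooth there, and $Q$ is the inverse of $\nabla^2W(z)$ on $\mathbf 1^\perp$. The $j$th supremum in (15) is therefore $W_{jj}/(8p_j)$.

The scaling $W(t,z)=\sqrt t\,W(z/\sqrt t)$ gives $\partial_tW=\frac12(W-z\cdot\nabla W)=\frac12f_F(p)$ at $t=1$. Equation (17) now reads $H_F(p,f_F)=\frac12f_F(p)$. By Proposition 5.4, $\psi_{[K]}=f_{[K]}$.

Finally, $\max f_{[K]}=W_{[K]}(0)$, attained at $p=\nabla W_{[K]}(0)$. Counting matchings gives
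$$P_{[K]}(1,w\mathbf 1)=\sum_m\frac{(-1/4)^m\,K!}{m!\,2^m(K-2m)!}\,w^{K-2m}=2^{-K}\mathrm{He}_K(2w).$$
Hence $W_{[K]}(0)=h_K/2$. □

### D.2 Proof of Proposition 6.3

Write $f''$ for the second derivative of $f$ in the first coordinate along the segment $\mathcal P_F$. Every $v\in\mathbb R^2$ has the form $bp+w(1,-1)$, and then $Q(v)=|f''|w^2$.

**(a)** Here $\alpha=2/3$, $F=J_F=\{1,2\}$, $q=(1/2,1/2)$ and $\Delta_3(q)=1/2$. The signals of actions 1 and 2 are always silent. Writing $v_{3,1}=-v_{3,2}=bp+w(1,-1)$ gives
$$\gamma_1=2(w-bp_2),\qquad\gamma_2=2(w+bp_1),\qquad D_3=2|f''|w^2.$$
The choice $b=0$ is best, so $H_F=|f''|^{-1/2}$. The cell equation is $f''=-9/(4f^2)$.

The solution with maximum $c$ at $p_1=1/2$ satisfies $f'^2=\frac92(1/f-1/c)$. It reaches zero at distance
$$\int_0^c\Big[\tfrac92\big(\tfrac1u-\tfrac1c\big)\Big]^{-1/2}du=\frac{\pi c^{3/2}}{3\sqrt2}.$$
This distance equals $1/2$ when $c^3=9/(2\pi^2)$. Apply Proposition 5.4.

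**(b)** Signals are outcomes, so $v_{j,s}=b_sp+w_s(1,-1)$ does not depend on $j$. We have $\sum_sw_s=0$, and admissibility forces $w_s=0$ on rare outcomes. The $p$-weighted average of $\gamma_a$ and $\gamma_b$ is $(\ell_b-\ell_a)\cdot w$. Taking every $b_s=0$ makes all the $\gamma_j$ equal to this value.

Also $D_j=\frac12|f''|\sum_{s\text{ common}}w_s^2/q_s$. Maximizing over $w$ and $q$ gives $H_F=\sigma_F^2/(2|f''|)$, with $H_F=0$ if $\sigma_F=0$.

Let $\varphi$ be the standard normal density and $z(p_1)$ its $p_1$-quantile. The function $f=\sigma_F\varphi(z(p_1))$ satisfies $f|f''|=\sigma_F^2$ and has maximum $\sigma_F/\sqrt{2\pi}$. Apply Proposition 5.4. □

## E Related Work and Positioning

**Cell-local learning.** Anonymous (2027) and Li et al. (2026) express regret through cell sizes and cell switches for a given polyhedral partition. Our cells are determined by the loss family. Our bounds hold against the best action overall and need no cell information.

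**Partial monitoring and bandits.** The observability conditions come from the classification of Bartók et al. (2014), completed by Lattimore & Szepesvári (2019a;b). Lemma A.2 is a version of the path argument of Lattimore and Szepesvári, and Lemma A.3 is an information-ratio estimate in their style. The order $\sqrt{KT}$ for bandits is due to Auer et al. (2002) and Audibert & Bubeck (2009). The function $\Xi$ is the square-root potential familiar from that literature.

**Repeated games.** Recursion (2) is the recursive formula for games with incomplete information (Aumann & Maschler, 1995), with the comparator as the hidden state. Mertens & Zamir (1976) and De Meyer (1996) obtain $\sqrt T$ limits for special classes of such games. Sandomirskiy (2015) records existence of the limit as open for a wider class. We use the particular form of regret payoffs and do not settle that question.

**Differential equations.** Drenska & Kohn (2020) derive scaling limits for expert advice. Kobzar & Kohn (2022) analyze a symmetric stochastic two-armed bandit. Bayraktar et al. (2023) bound partial-monitoring regret through an equation on a space of measures. Appendix C follows the scheme of Barles & Souganidis (1991) and uses standard comparison techniques (Crandall et al., 1992).

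**Matching polynomials.** The recurrence in (16), the root comparison and the connection with Hermite polynomials are classical (Heilmann & Lieb, 1972). The path tree is due to Godsil (1981).

## F Scope Summary

The results concern a fixed game, a known horizon tending to infinity, and pseudo-regret against adaptive adversaries. The upper bounds also hold against oblivious adversaries, but the matching lower bounds use adaptivity. Lower-order constants depend on the whole game and may be exponential in $n$ in the submodular corollaries. We do not claim that the exponents in Theorem 4.1 are optimal, or that the optimal strategies can be computed efficiently.
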